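# A Sharp Risk Threshold for Recursive Big-M Tightening of Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed integer formulations of linear chance constraints with finitely many scenarios need big-M coefficients, and a standard preprocessing step tightens them recursively over the linear programming relaxation. In this paper we ask whether the recursion recovers from a weak start, modeled by a large bounding box. When the scenario sets have a nonempty and bounded intersection, the answer is decided by a critical risk level $\epsilon^*$. Below $\epsilon^*$, large coefficients shrink geometrically, and all sufficiently weak starts have the same limit. At or above $\epsilon^*$, the largest coefficient stays proportional to the size of the box, even if the feasible set is bounded. Every such instance with one inequality per scenario and $d\ge2$ free variables has $\epsilon^*\le 1/(2\sqrt{d-1})$, and this bound is asymptotically best possible. For Gaussian rows in $n$ free variables, with a number of scenarios $N$ superlinear and subexponential in $n$, we show that $\epsilon^*\sim1/\sqrt{2\pi n}$. Finally, we consider any instance with equiprobable single-inequality scenarios, only free variables, data in general position and a finite optimal value. Once the box is large enough, branching on the scenario variables at risk level $\epsilon$ needs at least $(1+\epsilon N/(2n))^{n-1-4/\epsilon^2}$ leaves, even if the recursion is run at every node.

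## 1 Introduction

This paper concerns linear chance constrained problems with finitely many scenarios,

$$v^*=\inf\{c^\top x: x\in X_\epsilon\},\qquad X_\epsilon=\Big\{x\in S:\ \sum_{i\in[N]}p_i\,\mathbb I\big(\max_{j\in J_i}f_j(x)>0\big)\le\epsilon\Big\}.\tag{1}$$

Here $S\subseteq\mathbb R^n$ is a polyhedron of deterministic constraints and $\epsilon\in(0,1)$ is the risk level. Scenario $i$ has probability $p_i>0$ and consists of the rows $f_j(x):=a_j^\top x-b_j\le0$ for $j\in J_i$. The sets $J_i$ partition a finite set $J$. The instance is *single-row* if $J_i=\{i\}$ for all $i$.

If $S$ is unbounded, one usually adds a generous box and works in $P_0=S\cap[-R,R]^n$. This gives the mixed integer linear program

$$\min_{x,z}\left\{c^\top x:\ \begin{array}{l} f_j(x)\le M_j(1-z_i)\quad\forall i\in[N],\ j\in J_i\\ \sum_{i}p_iz_i\ge1-\epsilon\\ x\in P_0,\quad z\in\{0,1\}^N\end{array}\right\},\tag{2}$$

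where initially $M_j=\max_{x\in P_0}f_j(x)_+$. *Recursive tightening* replaces each $M_j$ by the maximum of $f_j(x)_+$ over the linear programming (LP) relaxation of (2), and repeats. Qiu, Ahmed, Dey and Wolsey [16] developed this scheme for covering problems with violations. It and its variants are widely used [3, 14, 15, 17].

In their review of relaxations, Ahmed and Xie [2, Section 2.1] observe that the recursion may be started from very weak coefficients. This raises a basic question: *does the recursion forget how weak the start was?* If $X_\epsilon$ is bounded, there are valid coefficients independent of $R$, and one would hope to reach such coefficients.

Except in Section 4, whose results list their own hypotheses, we assume that

- (a) the set $X_0$ of points of $S$ satisfying all scenarios is nonempty and bounded, and
- (b) the recession cone $C$ of $S$ is not $\{0\}$, so that a box is needed.

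We show that the recursion forgets a weak start exactly when $\epsilon$ is below a critical level $\epsilon^*$, and that the ratio of decay is then $\epsilon/\epsilon^*$ (Theorem 1). For single-row instances, $\epsilon^*$ can be computed by LP and bisection. The limit relaxation satisfies a bicriteria guarantee independent of $N$ and $R$ (Theorem 2).

The critical level turns out to be small whenever there are many free variables, that is, variables not restricted by $S$ (Theorem 4). For example, at $\epsilon=0.1$ the recursion fails to forget on *every* single-row instance satisfying (a) with at least 26 free variables. At $\epsilon=0.05$ it fails on every such instance with at least 101. We then determine $\epsilon^*$ asymptotically for Gaussian rows (Theorem 5), and examine the effect of nonanticipative bounds and of branching (Proposition 3 and Theorem 6). These results concern growth in $R$. They do not rule out useful constant-factor gains.

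To our knowledge, earlier work on this recursion establishes validity and monotone convergence and studies it computationally [15, 16], without determining how the limit depends on the start. Limits of related bound tightening schemes are studied in [4, 7].

The closest mathematical work comes from other areas. The level $\epsilon^*$ is a one-sided, optimally reweighted ratio of an $\ell_1$ norm to an $\ell_\infty$ norm. The unweighted two-sided ratio is used to find sparse vectors in subspaces [18], and Demanet and Hand [8] show that it has order $1/\sqrt n$ on Gaussian $n$-dimensional subspaces. Universal square-root bounds for two-sided ratios go back to Banach space theory [10]; see also [6, 12]. Our proof of Theorem 4 adapts the trace argument behind such bounds. Other borrowed tools are credited where they are used.

**Notation:** We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$, and set $0/0=0$. The all-ones vector is $e$ and the unit vectors are $e^s$. We often use the following consequence of (a): every nonzero $y\in C$ has $a_j^\top y>0$ for some $j$.

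## 2 The recursion

### 2.1 Stable sets

For a nonempty compact set $W\subseteq S$ and $x\in W$, let

$$M_j(W)=\max_{x'\in W}f_j(x')_+,\qquad F_W(x)=\sum_{i}p_i\max_{j\in J_i}\frac{f_j(x)_+}{M_j(W)}.$$

Let $P_{t+1}$ be the projection onto $x$ of the LP relaxation of (2) with coefficients $M_j(P_t)$. The relaxation is monotone in the coefficients and $P_1\subseteq P_0$, so these polytopes are nested. Eliminating $z$ gives

$$P_{t+1}=\{x\in P_t: F_{P_t}(x)\le\epsilon\}.\tag{3}$$

We take $R$ large enough that $P_0$ meets $X_0$, and put $P_\infty=\bigcap_tP_t$. Call $W$ *stable* if $F_W\le\epsilon$ on $W$.

**Lemma 1** *The set $P_\infty$ is the largest stable subset of $P_0$, and $M_j(P_t)\to M_j(P_\infty)$ for all $j$.*

**Proof:** If $W\subseteq P_t$ is stable, then $F_{P_t}\le F_W\le\epsilon$ on $W$, so $W\subseteq P_{t+1}$. Hence $P_\infty$ contains every stable subset of $P_0$.

The coefficients converge as stated because the sets $P_t$ are compact and nested. Fix $x\in P_\infty$. For each $j$, either $f_j(x)_+=0$ or $M_j(P_\infty)>0$. Thus $F_{P_\infty}(x)=\lim_tF_{P_t}(x)\le\epsilon$. □

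### 2.2 The critical risk level

For weights $w\in\mathbb R^J$ with $w>0$, define

$$\eta(w)=\min_{y\in C\setminus\{0\}}\frac{\sum_ip_i\max_{j\in J_i}w_j(a_j^\top y)_+}{\max_{j\in J}w_j(a_j^\top y)_+},\qquad \epsilon^*=\sup_{w>0}\eta(w).\tag{4}$$

We have $p_{\min}\le\epsilon^*\le1$, where $p_{\min}=\min_ip_i$. The number $\epsilon^*$ depends only on $C$, the probabilities and the directions of the rows.

Weights certify lower bounds on $\epsilon^*$. Upper bounds are certified by *direction sets*, by which we mean compact sets $K\subseteq C$ containing a nonzero point. For such a set, let

$$h_j(K)=\max_{y\in K}(a_j^\top y)_+,\qquad G(K)=\max_{y\in K}\sum_ip_i\max_{j\in J_i}\frac{(a_j^\top y)_+}{h_j(K)}.$$

The next lemma shows that the two kinds of certificate meet. It is a formula of Collatz–Wielandt type, and its proof uses the standard perturbation argument of nonlinear Perron–Frobenius theory (cf. [13]).

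**Lemma 2** *We have $\epsilon^*=\min_KG(K)$, where the minimum is over direction sets and is attained.*

**Proof:** Given $w$ and $K$, let $l$ maximize $w_lh_l(K)$, with value $\theta>0$. Choose $y\in K$ with $a_l^\top y=h_l(K)$. At this $y$ the denominator in (4) equals $\theta$, and $w_j(a_j^\top y)_+/\theta\le(a_j^\top y)_+/h_j(K)$ for all $j$. Hence $\eta(w)\le G(K)$.

It remains to find $K$ with $G(K)\le\epsilon^*$. For $u>0$ put

$$g_u(y)=\sum_ip_i\max_{j\in J_i}\frac{(a_j^\top y)_+}{u_j},\qquad \Psi_j(u)=\max\{a_j^\top y: y\in C,\ g_u(y)\le1\}.$$

The last feasible set is compact by (a), and $0\le\Psi(u)\le u/p_{\min}$. The map $\Psi$ is monotone and positively homogeneous, so it is continuous on the open orthant.

Fix $\delta>0$ and let $\delta'=\delta/(1/p_{\min}+\delta|J|)$. The map $u\mapsto(\Psi(u)+\delta e)/\|\Psi(u)+\delta e\|_1$ sends $\{u\ge\delta'e:\|u\|_1=1\}$ into itself. Brouwer's theorem gives $u$ in this set and $\lambda>0$ with

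$$\Psi(u)+\delta e=\lambda u.$$

For all $y\in C$ we then have $a_j^\top y\le\lambda u_jg_u(y)$. Taking $w_j=1/u_j$ in (4) shows that $1/\lambda\le\epsilon^*\le1$. Let $y^j$ be $1/\lambda$ times a maximizer defining $\Psi_j(u)$. Then

$$g_u(y^j)\le\epsilon^*,\qquad a_j^\top y^j\ge u_j-\delta,\qquad a_l^\top y^j\le u_l\quad\forall l\in J.\tag{5}$$

These points lie in the compact set $\{y\in C:a_l^\top y\le1\ \forall l\}$. Let $\delta\to0$ along a sequence on which $u\to\bar u$ and $y^j\to\bar y^j$ for all $j$. By (5), the set $K=\{\bar y^j:j\in J\}$ satisfies $h(K)=\bar u\ne0$. In the first inequality of (5), the ratios with $\bar u_l>0$ converge. The rows with $\bar u_l=0$ contribute zero to $G(K)$. Therefore $G(K)\le\epsilon^*$. □

A direction set yields a large set that the recursion removes only slowly, or not at all.

**Lemma 3** *Let $\bar x\in X_0\cap P_0$, let $K$ be a direction set, and put $\rho=\min\{1,\epsilon/G(K)\}$. If $r>0$ and $\bar x+rK\subseteq P_0$, then $\bar x+\rho^trK\subseteq P_t$ for all $t$.*

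**Proof:** By (3), $\bar x\in P_t$ for all $t$. It suffices to show, for any $r>0$, that $\bar x+rK\subseteq P_t$ implies $\bar x+\rho rK\subseteq P_{t+1}$.

Let $y\in K$ and $x=\bar x+\rho ry$. Then $x\in P_t$ by convexity. Put $s_j=-f_j(\bar x)\ge0$ and $h_j=h_j(K)$. If $f_j(x)>0$, then $0<\rho a_j^\top y\le h_j$ and $M_j(P_t)\ge rh_j-s_j>0$. Consequently,

$$\frac{f_j(x)}{M_j(P_t)}\le\frac{\rho r\,a_j^\top y-s_j}{rh_j-s_j}\le\frac{\rho\,a_j^\top y}{h_j}.$$

Hence $F_{P_t}(x)\le\rho G(K)\le\epsilon$. □

We can now answer the question of the introduction. Write $\overline M_t=\max_jM_j(P_t)$.

**Theorem 1** *Under (a) and (b), there are positive constants $\alpha,\beta,R_0$, independent of $R$ and $t$, such that the following hold for all $R\ge R_0$ and $t\ge0$.*

*(i) If $\epsilon\ge\epsilon^*$, then $\overline M_t\ge\alpha R-\beta$.*

*(ii) If $\epsilon<\eta<\epsilon^*$, then for a constant $\kappa$ independent of $R$ and $t$,*

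$$\alpha\,(\epsilon/\epsilon^*)^tR-\beta\ \le\ \overline M_t\ \le\ \kappa\big((\epsilon/\eta)^tR+1\big).$$

*In this case $P_\infty$ is the same set for all sufficiently large $R$.*

**Proof:** Fix $\bar x\in X_0$ and, by Lemma 2, a direction set $K$ with $G(K)=\epsilon^*$. Scale $K$ so that $\max_{y\in K}\|y\|_\infty=1$. For $R\ge R_0:=\max\{1,2\|\bar x\|_\infty\}$, Lemma 3 applies with $r=R/2$. Any row with $h_j(K)>0$ then has $M_j(P_t)\ge\rho^tRh_j(K)/2+f_j(\bar x)$. This proves both lower bounds.

For the upper bound, choose $w$ with $\eta(w)\ge\eta$. Write $S=S_0+C$ with $S_0$ a polytope, and let $\nu=\max_j\max_{x'\in S_0}w_j|f_j(x')|$. If $x=x'+y$ with $x'\in S_0$ and $y\in C$, then $w_jf_j(x)_+$ and $w_j(a_j^\top y)_+$ differ by at most $\nu$. Thus (4) gives

$$\eta\max_jw_jf_j(x)_+\le\sum_ip_i\max_{j\in J_i}w_jf_j(x)_++2\nu\qquad\forall x\in S.\tag{6}$$

Put $\mu(W)=\max_jw_jM_j(W)$. For $x\in W$, the sum in (6) is at most $\mu(W)F_W(x)$. By (3), we get $\eta\mu(P_{t+1})\le\epsilon\mu(P_t)+2\nu$, and so

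$$\mu(P_t)\le(\epsilon/\eta)^t\mu(P_0)+\frac{2\nu}{\eta-\epsilon}.$$

Since $\mu(P_0)=O(R)$, the upper bound follows.

In the same way, (6) shows that every stable set $W\subseteq S$ has $\mu(W)\le2\nu/(\eta-\epsilon)$. All stable sets therefore lie in the polyhedron $\{x\in S:w_jf_j(x)\le2\nu/(\eta-\epsilon)\ \forall j\}$, which is bounded by (a). Once the box contains this polyhedron, Lemma 1 identifies $P_\infty$ as the largest stable subset of $S$. □

For single-row instances, the threshold can be located without running the recursion.

**Proposition 1** *For a single-row instance with rational data, $\epsilon^*$ can be computed to within $2^{-L}$ in time polynomial in $L$ and the input size.*

**Proof:** Write $C=\{y:Dy\le0\}$ and fix $\eta\ge0$. The inequality $\eta(w)\ge\eta$ says that $\eta w_ja_j^\top y\le\sum_ip_iw_i(a_i^\top y)_+$ for all $j$ and all $y\in C$. By LP duality, this holds exactly when there are multipliers with

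$$\eta w_ja_j=\sum_i\lambda_{ij}a_i+D^\top\pi^j,\qquad0\le\lambda_{ij}\le p_iw_i,\qquad\pi^j\ge0\qquad\forall i,j.$$

With the normalization $w\ge e$, this is a linear system in $(w,\lambda,\pi)$. It is feasible for $\eta<\epsilon^*$ and infeasible for $\eta>\epsilon^*$, so we can bisect on $[0,1]$. □

### 2.3 Quality of the limit

For covering problems, a scaled LP solution is feasible at an inflated risk level [2, Theorem 7]. At the limit of the recursion, a statement of this kind holds without any covering structure, at the price of a factor of order $n$.

**Theorem 2** *There is a point $x^\circ\in P_\infty$ such that, for every $\gamma>1$,*

$$x^\circ+\frac1\gamma(P_\infty-x^\circ)\subseteq X_{\sigma\epsilon},\qquad\text{where }\ \sigma=(n+1)\Big(2+\frac1{\gamma-1}\Big).$$

**Proof:** Let $k=\dim P_\infty$. Let $v^0,\dots,v^k$ be the vertices of a simplex of maximum $k$-dimensional volume in $P_\infty$, and let $x^\circ$ be their average. By the classical exchange argument, every point of $P_\infty$ has barycentric coordinates in $[-1,1]$: otherwise, replacing a vertex by that point would increase the volume. Hence

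$$M_j(P_\infty)\le\sum_s|f_j(v^s)|=2\sum_sf_j(v^s)_+-(k+1)f_j(x^\circ).$$

Let $x\in P_\infty$ and $x'=x^\circ+(x-x^\circ)/\gamma\in P_\infty$. If $f_j(x')>0$, then $M_j(P_\infty)>0$ and $-f_j(x^\circ)<f_j(x)/(\gamma-1)$. Therefore

$$1\le2\sum_s\frac{f_j(v^s)_+}{M_j(P_\infty)}+\frac{k+1}{\gamma-1}\cdot\frac{f_j(x)_+}{M_j(P_\infty)}.$$

Choose one such row from each scenario violated by $x'$, multiply by $p_i$, and add. Since $P_\infty$ is stable, the violation probability is at most $2(k+1)\epsilon+(k+1)\epsilon/(\gamma-1)$. □

In particular, $P_\infty$ is at most twice as wide as $X_{3(n+1)\epsilon}$ in every direction.

## 3 Bounds on the critical level

### 3.1 Comparison with boundedness

Define

$$\tau=\min_{y\in C\setminus\{0\}}\sum_ip_i\,\mathbb I\big(\max_{j\in J_i}a_j^\top y>0\big).$$

By (a), $X_\epsilon$ is a finite union of nonempty polyhedra. Their recession cones show that $X_\epsilon$ is bounded exactly when $\epsilon<\tau$. Thus, for $\epsilon^*\le\epsilon<\tau$, valid coefficients independent of $R$ exist but the recursion does not find them.

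**Theorem 3** *Under (a) and (b), $\tau/(2n)\le\epsilon^*\le\tau$.*

**Proof:** The upper bound follows from Lemma 2 by taking $K$ to be a single point.

For the lower bound, let $G(K)=\epsilon^*$. Choose a basis $y^1,\dots,y^k\in K$ of the span of $K$ with maximum absolute determinant. By Cramer's rule, every point of $K$ has coordinates in $[-1,1]$ in this basis. Let $y=\sum_sy^s\in C\setminus\{0\}$. If $a_j^\top y>0$, then

$$0<h_j(K)\le\sum_s|a_j^\top y^s|\le2\sum_s(a_j^\top y^s)_+.$$

Dividing by $h_j(K)$ and summing over scenarios as in Theorem 2 gives $\tau\le2kG(K)\le2n\epsilon^*$. □

The following example shows that the lower bound is tight up to a factor of two.

**Example 1** Let $S=\mathbb R^n$. Choose $nk$ vectors, any $n$ of them linearly independent, with $k$ of them within distance $\delta$ of each $e^s$. For each chosen vector $v$, take the two scenarios $v^\top x\le1$ and $-v^\top x\le1$, each with probability $1/(2nk)$. A nonzero direction is orthogonal to at most $n-1$ of the vectors, so $\tau\ge(nk-n+1)/(2nk)$. The direction set $\{\pm e^s:s\in[n]\}$ gives $\epsilon^*\le1/(2n)+\delta/(1-\delta)$. Hence $\epsilon^*/\tau\le1/n+o(1)$ as $k\to\infty$ and $\delta\to0$.

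### 3.2 A square-root barrier

Example 1 is nearly degenerate, so one might expect $\epsilon^*$ to be close to $\tau$ for well-behaved data. The next result rules this out for all data with many free variables and few rows per scenario, unless $\tau$ itself is small. Let $d=\dim(C\cap-C)$, which is at least the number of free variables.

**Theorem 4** *Assume (a) and (b).*

*(i) If $d\ge1$ and each scenario has at most $m$ rows, then $\epsilon^*\le\sqrt{m/d}$.*

*(ii) If $d\ge2$ and the instance is single-row, then $\epsilon^*\le1/(2\sqrt{d-1})$.*

**Proof:** Fix $w>0$ and put $u_j=w_ja_j$. By (a), the form $Q(y)=\sum_ip_i\sum_{j\in J_i}(u_j^\top y)^2$ is positive definite on $C\cap-C$.

Let $V\subseteq C\cap-C$ be a subspace of dimension $k\ge1$, with a $Q$-orthonormal basis $v^1,\dots,v^k$. The numbers $\ell_j=\sum_s(u_j^\top v^s)^2$ satisfy $\sum_ip_i\sum_{j\in J_i}\ell_j=k$. Hence some row $l$ has $\ell_l\ge k/m$. The vector $y=\ell_l^{-1/2}\sum_s(u_l^\top v^s)v^s\in V$ satisfies

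$$Q(y)=1,\qquad u_l^\top y\ge\sqrt{k/m}.$$

For (i), take $V=C\cap-C$. By Cauchy–Schwarz, the numerator in (4) at $y$ is at most $Q(y)^{1/2}=1$. Thus $\eta(w)\le\sqrt{m/d}$.

For (ii), take $V=\{y\in C\cap-C:\sum_ip_iu_i^\top y=0\}$, so that $k\ge d-1$. The numerator now equals $\frac12\sum_ip_i|u_i^\top y|\le\frac12$. Thus $\eta(w)\le1/(2\sqrt{d-1})$. □

An objective cutoff $c^\top x\le U$ that preserves (a) lowers $d$ by at most one, so it does not remove the barrier. On the other hand, the theorem says nothing when $S\subseteq\mathbb R^n_+$, as in covering and packing problems.

To show that the bounds are sharp, we use the construction of mutually unbiased bases due to Wocjan and Beth [19].

**Proposition 2** *Among equiprobable single-row instances with $S=\mathbb R^n$ that satisfy (a), the supremum of $\epsilon^*$ is $(1+o(1))/(2\sqrt n)$ as $n\to\infty$. With $m\le n$ rows per scenario, the supremum is $\Theta(\sqrt{m/n})$.*

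**Proof:** Only the lower bounds remain to be shown. Let $q=2^k12^l$ with $k\ge0$ and $l\ge1$. Kronecker products give a Hadamard matrix $H$ of order $q$. The ring $\mathcal R=\mathbb F_{2^{k+2l}}\times\mathbb F_{3^l}$ has $q$ elements. Choose $B=3^l$ of them, called slopes, that differ pairwise in both coordinates. Their differences are invertible.

For each slope $\lambda$, the $q$ lines $\{(s,\lambda s+s'):s\in\mathcal R\}$, with $s'\in\mathcal R$, partition $\mathcal R^2$. Lines with different slopes meet in exactly one point. Index the coordinates of $\mathbb R^{q^2}$ by $\mathcal R^2$, and place the rows of $H/\sqrt q$ on each line. This gives one orthonormal basis per slope. Vectors from different bases have inner product $\pm1/q$.

Take the $2Bq^2$ equiprobable scenarios $\pm u^\top x\le1$, where $u$ ranges over all these basis vectors. Suppose that $\max_u|u^\top y|=1$, attained at $u_0$. Expanding $u_0^\top y$ in any of the other $B-1$ bases shows that $\sum_u|u^\top y|\ge q$ over that basis. Hence

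$$\eta(e)\ge\frac{(B-1)q}{2Bq^2}=\frac{1-3^{-l}}{2q}.$$

Restricting $x$ to a subspace of dimension $n\le q^2$ preserves this inequality and assumption (a). Fix $\delta>0$ and $l_0$. Since $\log_212$ is irrational, for every sufficiently large $n$ some $q=2^k12^l$ with $l\ge l_0$ lies in $[\sqrt n,(1+\delta)\sqrt n]$. This proves the first claim.

For the second claim, split the variables into $m$ nonempty blocks of size at most $2n/m$. On each block take a single-row instance with $\eta(e)=\Omega(\sqrt{m/n})$. Form a scenario by drawing one row independently from each block. Considering only the block that attains the denominator in (4) shows that the combined instance has $\eta(e)=\Omega(\sqrt{m/n})$. □

Theorems 1 and 4 show that some coefficient remains large. For rows in general position, all of them do, at a slightly higher risk level. We use Forster's theorem [9]: if $v_1,\dots,v_L\in\mathbb R^k$ with $L\ge k$, and any $k$ of these vectors are linearly independent, then some invertible matrix $A$ satisfies

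$$\sum_{i\in[L]}\frac{(Av_i)(Av_i)^\top}{\|Av_i\|_2^2}=\frac LkI.$$

The ellipsoid $E=\{A^\top\xi:\|\xi\|_2\le1\}$ has $\max_{y\in E}v_i^\top y=\|Av_i\|_2>0$. Cauchy–Schwarz therefore gives

$$\sum_{i\in[L]}\frac{(v_i^\top y)_+}{\max_{y'\in E}v_i^\top y'}\le\frac L{\sqrt k}\qquad\forall y\in E.\tag{7}$$

**Corollary 1** *Consider an equiprobable single-row instance with $S=\mathbb R^n$ that satisfies (a), and in which any $n$ rows are linearly independent. If $\epsilon\ge1/\sqrt n$, then $P_\infty$ contains a ball of radius $\Omega(R)$ about a fixed point as $R\to\infty$. Hence every limit coefficient is $\Omega(R)$, and for $c\ne0$ the limit LP bound tends to $-\infty$.*

**Proof:** Apply (7) to the rows. It gives $G(E)\le1/\sqrt n$, so Lemma 3 applies with $K=E$ and $\rho=1$. □

### 3.3 Gaussian scenarios

For random rows, the threshold is determined by the Gaussian width of the recession cone. This result does not require free variables. Let $T=\{y\in C:\|y\|_2\le1\}$ and $\omega=\mathbb E\max_{y\in T}g^\top y$, where $g$ is a standard Gaussian vector.

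**Theorem 5** *Consider a sequence of equiprobable single-row instances with nonrandom $S\ni0$, right-hand sides $b_i\ge0$, and independent standard Gaussian rows $a_i$. Suppose that $N\to\infty$, $\log N=o(\omega^2)$ and $\omega^2=o(N)$. Then, with probability tending to one, (a) holds and*

$$\epsilon^*=\frac{1+o(1)}{\sqrt{2\pi}\,\omega},\qquad G(T)=\frac{1+o(1)}{\sqrt{2\pi}\,\omega},\qquad\tau\ge\frac12-o(1).$$

*On this event, $\epsilon\ge G(T)$ implies $R\,T\subseteq P_\infty$ for every $R>0$.*

**Proof:** For a 1-Lipschitz function $\phi$ with $\phi(0)=0$, put

$$\Delta_\phi=\sup_{y\in T}\Big|\frac1N\sum_i\phi(a_i^\top y)-\mathbb E\phi(g^\top y)\Big|.$$

By symmetrization and the contraction principle [5, Chapter 11], each of the two one-sided suprema has expectation at most

$$\frac2N\,\mathbb E\max_{y\in T}\sum_i\zeta_ia_i^\top y=\frac{2\omega}{\sqrt N},$$

where the $\zeta_i$ are independent random signs. Both suprema are nonnegative because $0\in T$. Hence $\Delta_\phi\to0$ in probability.

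Each $h_i(T)$ is a 1-Lipschitz function of $a_i$ with mean $\omega$. Gaussian concentration gives $\mathbb P\{|h_i(T)-\omega|>s\}\le2\exp(-s^2/2)$. With probability at least $1-2/N$, therefore, all $h_i(T)$ are within $2\sqrt{\log N}=o(\omega)$ of $\omega$.

Take $\phi(s)=s_+$, for which $\mathbb E\phi(g^\top y)=\|y\|_2/\sqrt{2\pi}$. When $\Delta_\phi<1/\sqrt{2\pi}$, every unit vector in $C$ has a positive inner product with some row. Since $0\in X_0$, assumption (a) follows. By (4) and Lemma 2,

$$\frac{1/\sqrt{2\pi}-\Delta_\phi}{\max_ih_i(T)}\le\eta(e)\le\epsilon^*\le G(T)\le\frac{1/\sqrt{2\pi}+\Delta_\phi}{\min_ih_i(T)}.$$

Next take $\phi(s)=\min\{s_+,\delta\}$ for a fixed $\delta>0$. This gives $\tau\ge\mathbb P\{g_1\ge\delta\}-\Delta_\phi/\delta$, and $\delta$ is arbitrary. The last claim is Lemma 3 with $\bar x=0$, $K=T$ and $r=R$. □

Thus $\epsilon^*\sim1/\sqrt{2\pi n}$ for $S=\mathbb R^n$, and $\epsilon^*\sim1/\sqrt{\pi n}$ for $S=\mathbb R^n_+$. In both cases the feasible set is bounded, with high probability, at every fixed risk level below $1/2$.

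## 4 Effect of stronger methods

### 4.1 Nonanticipative bounds

It is natural to ask whether the barrier disappears if each update uses a stronger relaxation. Consider a single-row instance with current coefficients $M$, and let $Y=\{x\in P_0:f_i(x)\le M_i\ \forall i\}$. The nonlinear formulation of Ahmed, Luedtke, Song and Xie [1] underlies the strongest dual bound reviewed in [2]. Its continuous relaxation, with deterministic set $Y$, bounds $f_j$ by

$$\max_{\theta,x,z,y,\hat y}\left\{\theta:\ \begin{array}{l}x=z_iy^i+(1-z_i)\hat y^i,\quad y^i,\hat y^i\in Y\quad\forall i\\ z_if_i(y^i)\le0,\quad f_j(y^i)\ge\theta,\quad f_j(\hat y^i)\ge\theta\quad\forall i\\ \sum_ip_iz_i\ge1-\epsilon,\quad z\in[0,1]^N\end{array}\right\}.\tag{8}$$

These constraints imply $f_i(x)\le M_i(1-z_i)$ and $f_j(x)\ge\theta$. Replacing $M_j$ by the positive part of (8) is therefore at least as strong as the LP update.

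**Proposition 3** *Consider a single-row instance with $S=\mathbb R^n$, unit rows and $b\ge0$. Suppose that $|a_i^\top a_j|\le1/2$ for $i\ne j$, and that $\sum_ip_i(a_i^\top a_j)_+\le\epsilon$ for all $j$. Then $M_j\ge R/2-b_j$ for all $j$ after any number of updates by (8).*

**Proof:** Let $r=R/2$. The inequalities hold initially. While they hold, $Y$ contains every $y$ with $\|y\|_2\le2r$ and $a_l^\top y\le r$ for all $l$.

Fix $j$, and take $x=ra_j\in Y$ and $\theta=r-b_j$. For each $i$, write $s=a_i^\top a_j$ and set $z_i=1-s_+$. The probability constraint holds by hypothesis. If $i=j$ or $s\le0$, take $y^i=\hat y^i=x$. Otherwise $0<s\le1/2$, and we take

$$v=\frac{a_i-sa_j}{1-s^2},\qquad y^i=r(a_j-sv),\qquad\hat y^i=r\big(a_j+(1-s)v\big).$$

Then $x=z_iy^i+(1-z_i)\hat y^i$. Since $a_j^\top v=0$ and $a_i^\top v=1$, we have $a_j^\top y^i=a_j^\top\hat y^i=a_i^\top\hat y^i=r$ and $a_i^\top y^i=0$.

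For $l\ne i,j$ we have $(1-s)|a_l^\top v|\le1/2$. As $s\le1-s$, both $a_l^\top y^i$ and $a_l^\top\hat y^i$ are at most $r$. Finally, $(1-s)\|v\|_2\le1$, so both points have norm at most $2r$ and lie in $Y$. Thus (8) is at least $r-b_j$. □

Consider the setting of Theorem 5 with $S=\mathbb R^n$, and normalize the rows. The inner product of two rows exceeds $1/2$ in absolute value with probability at most $2\exp(-n/8)$. Since $\log N=o(n)$, the first inner product hypothesis holds with probability tending to one. The second holds whenever $\epsilon\ge G(T)$. Hence the stronger recursion has the same asymptotic threshold $1/\sqrt{2\pi n}$.

### 4.2 Branching

Coefficients can also be tightened locally during branch-and-bound (cf. [3]). We consider trees for (2) that branch on the variables $z_i$. Each node inherits the coefficients of its parent. It may tighten them over its own LP relaxation, in any order and any number of times, including passing to the limit. The relaxation may contain a cutoff $c^\top x\le U$ with $U\ge v^*$, but no other cuts. The tree *proves optimality* if no leaf relaxation contains a point with $c^\top x<v^*$.

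**Theorem 6** *Consider an equiprobable single-row instance with $S=\mathbb R^n$, $N\ge n$ and $v^*$ finite. Suppose that any $n$ of the vectors $c,a_1,\dots,a_N$ are linearly independent. Let $0\le r\le n-2$ and $s\ge0$ be integers with*

$$\frac sN+\frac1{\sqrt{n-1-r}}<\epsilon.\tag{9}$$

*For all sufficiently large $R$, every tree that proves optimality has at least $\binom{r+s+2}{r+1}$ leaves. In particular, for all sufficiently large $R$, the number of leaves is at least*

$$\Big(1+\frac{\epsilon N}{2n}\Big)^{\,n-1-4/\epsilon^2}.$$

**Proof:** Consider a node that fixes $z_i=1$ on $I_1$ and $z_i=0$ on $I_0$, where $|I_1|\le r$ and $|I_0|\le s$. We show that it cannot be a leaf.

By linear independence, there is $\hat x$ with $c^\top\hat x=v^*-1$ and $f_i(\hat x)=0$ for $i\in I_1$. The subspace

$$V=\{y:c^\top y=0,\ a_i^\top y=0\ \ \forall i\in I_1\}$$

has dimension $k=n-1-|I_1|\ge n-1-r$. Any $k$ rows outside $I_1$, together with $c$ and the rows in $I_1$, form a basis of $\mathbb R^n$. Their restrictions to $V$ are therefore linearly independent. By (7), there is an ellipsoid $E\subseteq V$ with $h_i(E)>0$ for $i\notin I_1$ and

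$$\frac1N\sum_{i\notin I_1}\frac{(a_i^\top y)_+}{h_i(E)}\le\frac1{\sqrt k}\qquad\forall y\in E.$$

Let $W=\hat x+\lambda E$. For $i\notin I_1$, as $\lambda\to\infty$, the ratio $f_i(\hat x+\lambda y)_+/M_i(W)$ converges to $(a_i^\top y)_+/h_i(E)$ uniformly over $y\in E$. By (9), we can fix $\lambda$ so that

$$\frac{|I_0|}N+\frac1N\sum_{i\notin I_0\cup I_1}\frac{f_i(x)_+}{M_i(W)}\le\epsilon\qquad\forall x\in W.\tag{10}$$

There are finitely many pairs $(I_0,I_1)$. Take $R$ so large that the box contains all the corresponding sets $W$.

For $x\in W$, set $z_i=0$ on $I_0$, $z_i=1$ on $I_1$, and $z_i=1-f_i(x)_+/M_i(W)$ elsewhere. Suppose that the current coefficients satisfy $M\ge M(W)$. By (10), the pair $(x,z)$ is then feasible for the relaxation at our node and at each of its ancestors. It also satisfies any cutoff, because $c^\top x=v^*-1$.

It follows that every update along the path from the root preserves $M\ge M(W)$, and so does passing to a limit. This inequality holds initially. Hence the final relaxation at our node contains a point of value $v^*-1$, and the node is not a leaf.

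Every path from the root must therefore fix $r+1$ variables to one or $s+1$ variables to zero. Counting lattice paths, as in Jeroslow's argument [11], gives at least $\binom{r+s+2}{r+1}$ leaves.

For the last claim, take $s=\lfloor\epsilon N/2\rfloor$ and $r=n-2-\lfloor4/\epsilon^2\rfloor$. If $r<0$, the claimed exponent is nonpositive and there is nothing to prove. Otherwise (9) holds, and

$$\binom{r+s+2}{r+1}\ge\Big(1+\frac{s+1}{r+1}\Big)^{r+1}\ge\Big(1+\frac{\epsilon N}{2n}\Big)^{\,n-1-4/\epsilon^2}.\qquad\square$$

The theorem holds for every instance meeting its hypotheses and for every rule for choosing the branching variable. For comparison, the arrangement of the scenario hyperplanes has $\binom Nn$ vertices. With $n$ and $\epsilon$ fixed and a sufficiently weak box, tightening at every node thus saves at most $1+4/\epsilon^2$ in the exponent of $N$ over enumerating them. The required $R$ depends on the instance, and we have not bounded it.

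## 5 Some directions for further research

We have determined, under (a) and (b), when recursive tightening forgets a weak start. Several questions remain. Proposition 1 computes $\epsilon^*$ only for single-row instances. We do not know the complexity of computing it for joint constraints, or of computing the limit coefficients themselves. The lower bounds in Theorem 1 use a point satisfying all scenarios. Without such a point, conflicting scenarios consume part of the risk budget, and an exact threshold may depend on the right-hand sides. There is also a factor of two between Theorem 3 and Example 1. Finally, Proposition 3 shows that one natural strengthening leaves the Gaussian threshold unchanged. It would be useful to find a practical update, perhaps a conic one, whose threshold on such data does not decay with the dimension.
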